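# A comment on which power-law activation functions can replace ReLU

Claude

*Autonomous unpublished manuscript*

## Introduction

Theorems that carry approximation results from Rectified Linear Unit (ReLU)-networks over to σ-networks come with a list of admissible shapes: σ should have a kink, or be S-shaped, or resemble a ramp from afar. It is natural to ask what such lists are really testing. In this note, I give a *necessary and sufficient* condition for the transfer at constant cost, with unrestricted weights. It applies to all piecewise analytic σ with convergent expansions in powers and logarithms at their singular points and at infinity.

The condition turns out to be arithmetic. The smooth, increasing, S-shaped function $x(1+x^2)^{-1/4}$ can replace ReLU, but $x(1+x^2)^{-1/3}$ cannot. The function $|x|^p$, $p>0$, can do so exactly if $p$ is algebraic and its minimal polynomial over $\mathbb Z$ has an odd constant term. Thus, $|x|^{\sqrt3}$ works, while $|x|^{\sqrt2}$ and $|x|^\pi$ do not. When $|x|^p$ works, the number of hidden layers needed to replace one ReLU-neuron is the algebraic degree of $p$, plus at most two.

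The transfer at constant cost was shown in [Rossmannek, 2024] for non-constant, locally Lipschitz σ that are bounded and monotone or asymptotic to a ramp. The ramp case goes back to [Mhaskar and Micchelli, 1992]. The broadest list I know of is in [Zhang et al., 2024] and includes kinks in higher derivatives. These are all sufficient conditions, and they all lead to at most two hidden layers. In the negative direction, polynomial and rational activations are ruled out by counting degrees; see [Newman, 1964], [Boullé et al., 2020], and the recent discussion in [Tang and Townsend, 2026]. That argument does not apply to roots, logarithms, or irrational powers. To my knowledge, the criterion below and its consequences for depth are new.

## Result

A σ-network with architecture $(a_0,\dots,a_{L+1})$ is a function $A_{L+1}\circ\sigma\circ\cdots\circ\sigma\circ A_1$ with affine maps $A_j\colon\mathbb R^{a_{j-1}}\to\mathbb R^{a_j}$. It has $L$ hidden layers and $a_1+\dots+a_L$ hidden neurons. We say that σ *emulates* a function on an open set, by default the whole space, if that function is a locally uniform limit of σ-networks sharing one architecture.

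**Assumption 1.** Let $\sigma\colon\mathbb R\to\mathbb R$ be non-constant, continuous, and real analytic outside a finite set. Suppose that, for small $t>0$, each of the functions $\sigma(a\pm t)$, $a\in\mathbb R$, and $\sigma(\pm1/t)$ is of the form
$$t^{r_0}F\big(t^{r_1}\log^{k_1}t,\dots,t^{r_q}\log^{k_q}t\big),\tag{1}$$
where $r_0\in\mathbb R$, $r_1,\dots,r_q>0$, $k_1,\dots,k_q\in\mathbb N_0$, and $F$ is a real power series that converges near $0$.

By Puiseux's theorem, this includes every non-constant continuous semialgebraic function, such as splines, the softsign, and multiquadrics. It also includes $\arctan$, $\operatorname{arsinh}$, $\log(1+x^2)$, and real powers.

Regard $\mathbb R\times\mathbb Z_2$, where $\mathbb Z_2=\mathbb Z/2\mathbb Z$, as a ring with componentwise operations. For $g=(\lambda,e)$ and $x\ne0$, define the *signed power* $x^{[g]}=\operatorname{sgn}(x)^e|x|^\lambda$. Then,
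$$x^{[g]}x^{[h]}=x^{[g+h]},\qquad (x^{[g]})^{[h]}=x^{[gh]},\qquad x^{[(1,1)]}=x,\qquad x^{[(0,1)]}=\operatorname{sgn}(x).$$
Splitting into even and odd parts and expanding (1) gives
$$\sigma(a+y)=\sum_g y^{[g]}P_{a,g}(\log|y|),\qquad \sigma(y)=\sum_g y^{[g]}P_{\infty,g}(\log|y|)$$
for small and for large $|y|>0$, respectively, with unique polynomials $P_{a,g}$. Let $E$ be the set of all $g$ such that $P_{a,g}\neq0$ for some $a\in\mathbb R\cup\{\infty\}$. It contains the unit $(1,1)$, and points of analyticity contribute only integer multiples of the unit. Let $G_L$ be the additive group generated by the products of $L$ elements of $E$, so that $\mathbb Z(1,1)=G_0\subseteq G_1\subseteq\cdots$. Finally, set
$$d(\sigma)=\inf\{L:(0,1)\in G_L\}\in\{1,2,\dots,\infty\}.$$

**Proposition 2.** *Let σ satisfy Assumption 1.*

*(i) If $d(\sigma)<\infty$, then σ emulates* ReLU *with at most $d(\sigma)+2$ hidden layers.*

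*(ii) If an architecture has fewer than $d(\sigma)$ hidden layers, then no sequence of σ-networks with that architecture converges to* ReLU *on $[-1,1]$, not even in measure.*

This decides when approximation results for ReLU carry over to σ at constant cost. The answer is the same for uniform and for $L^p$-approximation.

**Theorem 3.** *Let σ satisfy Assumption 1. Then, the following are equivalent.*

*(a) The ring generated by $E$ contains $(0,1)$.*

*(b) There is a constant $C$ such that every* ReLU*-network with $N$ hidden neurons can be approximated to any accuracy, uniformly on any compact set, by a σ-network with at most $CN$ hidden neurons.*

*(c)* ReLU *is a limit in measure on $[-1,1]$ of σ-networks with a bounded number of neurons.*

*If these hold, then (b) can be achieved with at most $d(\sigma)+2$ times as many hidden layers.*

The criterion also explains the two hypotheses in [Rossmannek, 2024]. Distinct limits at $\pm\infty$ contribute the pair $(0,1)$. A ramp contributes $(1,1)$ and $(1,0)$, whose difference is $(0,1)$. Here are two families in which the criterion can be evaluated completely.

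**Corollary 4.** *(i) A non-constant continuous semialgebraic σ fails to emulate* ReLU *if and only if all its two-sided expansions, including the one at infinity, are Laurent series in a real root $y^{1/b}$ with $b$ odd. Otherwise, three hidden layers suffice.*

*(ii) Let $p\neq0$ and $e\in\{0,1\}$. Let $\sigma(x)=x^e(1+x^2)^{(p-e)/2}$ or, if $p>0$, let $\sigma(x)=\operatorname{sgn}(x)^e|x|^p$. Then, σ emulates* ReLU *if and only if $p$ is algebraic and $P(e)$ is odd, where $P\in\mathbb Z[X]$ is the primitive minimal polynomial of $p$. In that case, $d(\sigma)=\deg P$.*

*(iii) For $e=0$ and $p=3^{1/k}$ in (ii), the least number of hidden layers that emulates* ReLU *is exactly $k$.*

Further activations that fail are $\log(1+x^2)$ and $\arctan(x^2)$, for which $E\subseteq G_0$. Failure means that the size must grow with the accuracy, but it need not grow fast.

**Proposition 5.** *If σ satisfies Assumption 1 and is not a polynomial, then σ-networks with $\mathcal O(\log\log(1/\varepsilon))$ neurons approximate* ReLU *within ε uniformly on $[-1,1]$. The constant depends on σ.*

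For rational networks, this order is known and optimal [Boullé et al., 2020].

**Remark 6.** Assumption 1 excludes periodic activations, about which I make no claim. It also excludes exponential tails, the usual ones of which are easy to treat. Suppose σ is smooth near $+\infty$ and some derivative $h=\sigma^{(k)}$ is such that $h$ and $h'$ do not vanish there and $f=h/h'$ satisfies $f'\to0$. Then, $h(s+xf(s))/h(s)\to e^x$ locally uniformly as $s\to\infty$. Hence, σ emulates the exponential, products, and $\operatorname{ReLU}(x)=\lim_{c\to\infty}x\exp(-e^{-cx})$. This applies to the Gaussian, whose asymptotic expansion at infinity is zero. So, equality in (1) cannot be weakened to an asymptotic expansion in Proposition 2(ii).

*Proof of Proposition 2(i).* Emulation is preserved by linear combinations of functions emulated with the same number of hidden layers. It is preserved by composition, under which these numbers add, and by locally uniform limits with a common architecture. On an interval of analyticity, finite differences emulate every derivative of σ with one hidden layer. If $\sigma^{(j)}(y)\ne0$, then $j$-th finite differences of $\eta\mapsto\sigma(y+\eta x)$ at $0$ emulate $x^j$ with one hidden layer. In particular, we can carry $x$ through any number of layers.

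Polynomials have $E\subseteq G_0$, so σ is not a polynomial. Fix $0<\delta<R$. The architectures below will not depend on δ or $R$.

*Case A: σ agrees with a polynomial $P$ near $+\infty$.* Let $a$ be minimal such that $\sigma=P$ on $[a,\infty)$. The function $(\sigma-P)(a-t)$ is of the form (1) and does not vanish identically near $0$. Thus, it has a leading term and a constant sign on some interval $(0,h)$. Let $Q$ be a forward difference of σ with step $h$, of positive order greater than $\deg P$. Then, $Q=0$ on $[a,\infty)$ and $Q=\pm(\sigma-P)$ on $(a-h,a)$. Rescale $Q$ so that $Q(a-h/2)=1$.

The network $\psi(x)=Q(a-hx/(2R))$ vanishes on $[-R,0]$ and is positive on $(0,R]$. If σ is piecewise affine and $h$ is small, then ψ is already a multiple of ReLU on $[-R,R]$. Otherwise, σ emulates squares and, hence, products with one hidden layer. For large $M$, the function $H(x)=Q(a-h/2+M\psi(x))$ equals $1$ on $[-R,0]$ and $0$ on $[\delta,R]$. In between, it is bounded independently of $M$. Thus, $x(1-H(x))$ is within $\mathcal O(\delta)$ of ReLU, and it is emulated with $3\le d(\sigma)+2$ hidden layers.

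*Case B: σ is analytic and not a polynomial on some interval $(b,\infty)$.* Now, σ emulates every $x^j$ with one hidden layer. By polarization, the same holds for every polynomial in several variables.

First, we show that σ emulates $x^{[g]}$ on $\mathbb R\setminus\{0\}$ with one hidden layer for each $g=(\lambda,e)\in E$. Suppose $g$ occurs at $a\in\mathbb R$. The function $f(y)=\sigma(a+y)+(-1)^e\sigma(a-y)$ has parity $e$. For small $y>0$, it has an expansion $\sum_\kappa y^\kappa P_\kappa(\log y)$ with $P_\lambda\ne0$, in which only finitely many exponents precede λ. The operator $f\mapsto f(2\,\cdot)-2^\kappa f$ lowers the degree of $P_\kappa$, annihilating it if it is constant, and preserves the degrees of the other polynomials. Finitely many such operators produce a one-hidden-layer network $\tilde f$ of parity $e$ with $\tilde f(y)\sim cy^\lambda\log^jy$ and $c\ne0$. Hence,
$$\frac{\tilde f(sx)}{cs^\lambda\log^js}\to x^{[g]}\qquad(s\downarrow0)$$
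locally uniformly in $x\neq0$. If $g$ occurs at infinity, take $a=0$, expand for large $y$, and let $s\to\infty$.

Let $L=d(\sigma)$ and write $(0,1)=\sum_ig_i-\sum_jh_j$, where each $g_i$ and $h_j$ is a product of $L$ elements of $E$. Signed powers map $\mathbb R\setminus\{0\}$ into itself, so $x^{[g_i]}$ and $x^{[h_j]}$ are emulated there with $L$ hidden layers. The function
$$\prod_ix^{[g_i]}+\prod_jx^{[h_j]}=(\operatorname{sgn}(x)+1)\prod_jx^{[h_j]}$$
vanishes for $x<0$ and has no zero for $x>0$. Replace the factors on the left by approximating networks and call the result ψ. We can make $\max_{[-R,-\delta]}\psi^2/\min_{[\delta,R]}\psi^2$ as small as we like. No control of ψ on $[-\delta,\delta]$ will be needed.

The operator $t\,\frac{d}{dt}$ preserves the form (1) with the same $r_0$. Consequently, $\sigma^{(k)}(1/t)$ has that form with $r_0+k$ in place of $r_0$. It does not vanish identically, so for some large $k\geq1$,
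$$\sigma^{(k)}(y)\sim cy^{-\nu}\log^jy\quad(y\to\infty),\qquad c\ne0,\quad \nu\ge1.\tag{2}$$
Take $y_0>b$ with $\sigma^{(k)}(y_0)\neq0$ and put $B(s)=\sigma^{(k)}(y_0+s)/\sigma^{(k)}(y_0)$. Then, $B$ is bounded on $[0,\infty)$, $B(0)=1$, and $B(\infty)=0$. Up to a constant factor, $xB(s)$ is the limit of
$$\eta^{-1}\big[\sigma^{(k-1)}(y_0+s+\eta x)-\sigma^{(k-1)}(y_0+s)\big]\qquad(\eta\to0).$$
So, it is emulated on $\mathbb R\times(b-y_0,\infty)$ with one hidden layer.

Choose ψ and $M>0$ such that $B(M\psi^2)$ is within δ of $1$ on $[-R,-\delta]$ and within δ of $0$ on $[\delta,R]$. Then, $xB(M\psi(x)^2)$ is within $\mathcal O(\delta)$ of $-\operatorname{ReLU}(-x)$ on $[-R,R]$. It is emulated with $L$ hidden layers for the factors of ψ, one for the polynomial $\psi^2$ in these factors, and one for $xB(s)$. ∎

*Proof of Proposition 2(ii).* The idea is that a sequence of networks has a single leading term near $x=0$, and the absolute value of that term is an even function.

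We consider sequences $u=(u_n)$ of functions of $x$. A statement holds *eventually* if there is an $r>0$ such that, for each $x$ with $0<|x|<r$, it holds for all $n\ge n(x)$. Identities between sequences are meant in this sense. By passing to a subsequence finitely often, we assume that each real sequence we meet is identically zero or nowhere zero and has a limit in $[-\infty,\infty]$.

Let $\ell_1=\log(1/|x|)$ and $\ell_{j+1}=\log\ell_j$. A *degree* is a pair $\gamma=(g,\mu)$, where $g\in\mathbb R\times\mathbb Z_2$ and μ is a finitely supported real sequence. Degrees form an additive group. We call $g$ the *type* of γ and put $x^{[\gamma]}=x^{[g]}\prod_j\ell_j^{\mu_j}$.

A *monomial* of degree γ is a sequence $c_nx^{[\gamma]}$ with $c_n\in\mathbb R$. It is *small* if $c_n\to0$, or if $(c_n)$ is bounded and $x^{[\gamma]}\to0$ as $x\to0$. Products of small monomials are small. The absolute value of a small monomial is eventually below any given positive number, so small monomials can be substituted into convergent power series.

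Let $G$ be a subgroup of $\mathbb R\times\mathbb Z_2$ with $(0,1)\notin G$. A non-zero monomial $m=c_nx^{[\gamma]}$ with type in $G$ satisfies one of the following:
$$m\text{ is small};\qquad 1/m\text{ is small};\qquad \gamma=0\text{ and }c_n\to c\in\mathbb R\setminus\{0\}.\tag{3}$$
Indeed, $|x^{[\gamma]}|$ tends to $0$ or $\infty$ unless $\gamma=((0,e),0)$, and then $e=0$ by the hypothesis on $G$.

A *$G$-series* is an expression $m_0F(m_1,\dots,m_q)$ such that

- $F$ is a convergent power series;
- $m_0,\dots,m_q$ are monomials of arbitrary types, and $m_1,\dots,m_q$ are small;
- every term $m_0m_1^{\alpha_1}\cdots m_q^{\alpha_q}$ that occurs has its type in $G$.

It is *null* if $m_0=1$ and $F(0)=0$. A sequence is *$G$-normal* if it is zero or equals $m(1+v)$, where $m$ is a non-zero monomial with type in $G$ and $v$ is a null $G$-series. Note that $(1+v)^r-1$ and $\log(1+v)$ are then null $G$-series as well.

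*Step 1: every $G$-series is $G$-normal.* We may assume $F\neq0$. Give the $i$-th variable of $F$ the degree of $m_i$, and let $F_\gamma$ be the part of $F$ of degree γ, which is again convergent. The ring of convergent power series is local and Noetherian. Hence, the ideal $I$ generated by all $F_\gamma$ is generated by finitely many of them, say $F_{\gamma_1},\dots,F_{\gamma_s}$, with none redundant. Modulo any power of the maximal ideal, $F$ is a finite sum of its parts. So, $F\in I$ by Krull's intersection theorem, that is,
$$F=\sum_{j=1}^sU_jF_{\gamma_j}$$
with convergent $U_j$. All types in $F$ lie in one coset of $G$. Thus, the identity persists if we delete from each $U_j$ the terms whose type is not in $G$.

Comparing the parts of degree $\gamma_j$ shows that $(1-(U_j)_0)F_{\gamma_j}$ lies in the ideal of the other generators, where $(U_j)_0$ is the part of $U_j$ of degree $0$. Since $F_{\gamma_j}$ is not redundant, $1-(U_j)_0$ is not a unit. Therefore, $U_j(0)=1$.

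Each $w_j=m_0F_{\gamma_j}(m_1,\dots,m_q)$ is a monomial because all terms of this absolutely convergent series depend on $x$ in the same way. Discard those $w_j$ that are zero; if none remains, we are done. The others have distinct degrees and types in $G$. By (3), the transitive relation "$w/w'$ is small" orders them totally. If $w_1$ is the largest, then our series equals
$$w_1\Big(U_1(m_1,\dots,m_q)+\sum_{j>1}\frac{w_j}{w_1}\,U_j(m_1,\dots,m_q)\Big),$$
which is $G$-normal.

*Step 2: affine combinations of $G$-normal sequences, with coefficients depending on $n$, are $G$-normal.* Such a combination is zero or a finite sum $\sum_jw_j(1+v_j)$ of non-zero $G$-normal sequences. Let $w_1$ be maximal for the relation above. By (3), every $w_j/w_1$ is a real constant plus a small monomial with type in $G$. Factoring out $w_1$ exhibits the sum as a $G$-series, and Step 1 applies.

*Step 3: let $G'$ be a group that contains $E\cdot G$, and hence $G$, but not $(0,1)$. If $u$ is $G$-normal, then $\sigma(u)$ is $G'$-normal.* We may assume $u\ne0$. If the reciprocal of its leading monomial is small, put $z=1/u$, so that $\sigma(u)=\sigma(1/z)$. Otherwise, (3) provides an $a\in\mathbb R$ such that $|u-a|$ is eventually below any given positive number. In that case, put $z=u-a$, so that $\sigma(u)=\sigma(a+z)$.

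Either way, $z$ is $G$-normal, by Step 2 in the second case. If $z=0$, then $\sigma(u)$ is constant. If not, then $z=m(1+v)$, and (3) forces $m=c_nx^{[\gamma]}$ to be small. Write $\gamma=(g,\mu)$ and let λ be the first component of $g$.

Taking common arguments in (1) for the two sides, we have
$$\sigma(u)=\sum_{e=0,1}\operatorname{sgn}(z)^e|z|^{r_0}F_e(Y_1,\dots,Y_q),\qquad Y_i=|z|^{r_i}\log^{k_i}|z|.\tag{4}$$
Only finitely many terms of $F_e$ contribute to a given power of $|z|$. Delete every such group of terms whose sum vanishes identically. Afterwards, each multi-index α occurring in $F_e$ satisfies $(r_0+\sum_i\alpha_ir_i,\,e)\in\pm E$, where the minus sign corresponds to the point at infinity.

Next,
$$\log|z|=\log|c_n|-\lambda\ell_1+\sum_j\mu_j\ell_{j+1}+\log(1+v).$$
For $r>0$, the product of $|m|^r$ with any finite product of the monomials $\log|c_n|$, $\lambda\ell_1$, $\mu_j\ell_{j+1}$ is small. This is clear if $c_n\to0$. Otherwise, $c_n$ has a finite non-zero limit and $x^{[\gamma]}\to0$. Then, $\lambda\ell_1$ and all $\mu_j\ell_{j+1}$ are $\mathcal O(|\log|x^{[\gamma]}||)$ because the first non-zero one among them dominates the rest, and smallness follows again.

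Consequently, $Y_i$ is a convergent power series in small monomials, without constant term, and all its terms have types in $(r_i\lambda,0)+G$. Moreover,
$$\operatorname{sgn}(z)^e|z|^{r_0}=\operatorname{sgn}(m)^e|m|^{r_0}(1+v)^{r_0}.$$
After substitution into (4), the terms coming from the multi-index α of $F_e$ have types in
$$\Big(r_0+\sum_i\alpha_ir_i,\;e\Big)\,g+G\subseteq G'.$$
So, $\sigma(u)$ is a sum of two $G'$-series, and Steps 1 and 2 for $G'$ finish Step 3.

*Conclusion.* Suppose networks $\phi_n$ with one architecture and $L<d(\sigma)$ hidden layers converge to ReLU in measure on $[-1,1]$. We may assume that they converge almost everywhere. The input $x$ is $G_0$-normal. By Steps 2 and 3, the neurons in the $j$-th hidden layer are $G_j$-normal, and $(\phi_n)$ is $G_L$-normal. The absolute value of a monomial is even, and a null series is eventually bounded by $1/3$. Hence, eventually,
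$$|\phi_n(x)|\le2|\phi_n(-x)|.$$
In the limit, $x\le2\operatorname{ReLU}(-x)=0$ for almost all small $x>0$, a contradiction. ∎

*Proof of Theorem 3.* The ring generated by $E$ is $\bigcup_LG_L$, so (a) means $d(\sigma)<\infty$. Given (a), substitute the networks from Proposition 2(i) for all hidden ReLU-neurons. Locally uniform convergence of continuous functions is stable under composition, which yields (b) and the bound on the layers. Clearly, (b) implies (c). In (c), one architecture occurs infinitely often, so (a) follows from Proposition 2(ii). ∎

*Proof of Corollary 4.* (i) The expansions have rational exponents with bounded denominators and no logarithms. The stated condition says that $E$ lies in the ring
$$\{(a/b,\ a\bmod2):a,b\in\mathbb Z,\ b\text{ odd}\},$$
which does not contain $(0,1)$. If the condition fails, then $E$ contains some $g=(a/b,e)$ with $a/b$ in lowest terms and with $b$ even or $e\not\equiv a \pmod 2$. In either case, $bg-a(1,1)=(0,1)$, so $d(\sigma)=1$.

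(ii) The set $E$ contains $(p,e)$ and $(1,1)$, and it lies in $G_0\cup((p,e)+G_0)$. Hence,
$$G_L=\{(Q(p),\ Q(e)\bmod2):Q\in\mathbb Z[X],\ \deg Q\le L\}.$$
Thus, $(0,1)\in G_L$ if and only if some such $Q$ has $Q(p)=0$ and $Q(e)$ odd. By Gauss's lemma, $P$ then divides $Q$ in $\mathbb Z[X]$, so $P(e)$ is odd and $\deg P\le L$. Conversely, take $Q=P$.

(iii) By Eisenstein's criterion, $P=X^k-3$, so $k$ hidden layers are necessary. On the other hand, $s^{-p}\sigma(sx)\to|x|^p$ locally uniformly as $s\to\infty$, so $k$ hidden layers emulate $|x|^3$. Second differences give $|x|$, and $2\operatorname{ReLU}(x)=|x|+|x+R|-R$ on $[-R,R]$. ∎

*Proof of Proposition 5.* In Case A above, a fixed architecture suffices. In Case B, relation (2) holds regardless of $d(\sigma)$, and σ emulates $y^{-\nu}=\lim_{s\to\infty}\sigma^{(k)}(sy)/\sigma^{(k)}(s)$ on $(0,\infty)$. For $\kappa\in(0,1)$, put $s=\kappa^{1/(2\nu)}$, $\theta=1-1/(2\nu)$, and
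$$T_\kappa(x)=\frac xs\Big(1+\frac{x^2}{s^2}\Big)^{-\nu}.$$
These odd functions map $[-1,1]$ into itself and are all emulated with one architecture. Considering $[\kappa,s]$ and $[s,1]$ separately shows that $T_\kappa\ge2^{-\nu}\kappa^\theta$ on $[\kappa,1]$.

Let $\kappa_0=\varepsilon$ and $\kappa_{j+1}=2^{-\nu}\kappa_j^\theta$. Then, $\log(1/\kappa_j)\le\theta^j\log(1/\varepsilon)+2\nu^2\log2$. So, the composition of the first $\mathcal O(\log\log(1/\varepsilon))$ maps $T_{\kappa_j}$ sends $[\varepsilon,1]$ into $[c,1]$, where $c>0$ depends only on ν.

The odd map $y\mapsto(3y-y^3)/2$ preserves $[-1,1]$, and its iterates converge quadratically to $1$, uniformly on $[c,1]$. After $\mathcal O(\log\log(1/\varepsilon))$ such iterations, we obtain a function $S$ with $|S|\le1$ on $[-1,1]$ and $|S(x)-\operatorname{sgn}(x)|\le\varepsilon$ for $\varepsilon\le|x|\le1$. Then, $x(1+S(x))/2$ is within ε of ReLU. Each step is emulated with a bounded number of neurons, so replacing ε by $\varepsilon/2$ gives the claim. ∎

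## Acknowledgments

Several tools are borrowed. Emulating monomials by finite differences is classical; see [Leshno et al., 1993]. Switching the identity on and off with a difference quotient is adapted from [Rossmannek, 2024]. Step 1 is a graded version of a Noetherianity argument in [Denef and van den Dries, 1988]. The maps $T_\kappa$ imitate the composed Zolotarev functions used in [Boullé et al., 2020], and the cubic iteration is that of Newton and Schulz. The tail condition in Remark 6 is the von Mises condition from extreme value theory.
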